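\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\begin{frontmatter}
\title{On-Policy Sampling Reverses the Bias Comparison between\\ Q-learning and Double Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$Q$-learning is known to overestimate by an amount that grows with the number $n$ of actions, and double $Q$-learning is the standard remedy. The theory behind this comparison assumes that sampling does not depend on the estimates, whereas both algorithms are usually run $\epsilon$-greedily. We prove that under $\epsilon$-greedy sampling with a constant step-size the comparison is reversed. In every finite discounted problem with sub-Gaussian noise, the long-run bias of $Q$-learning and of simultaneous double $Q$-learning (SDQ) at the visited states has a bound free of the numbers of states and actions. Double $Q$-learning, in contrast, underestimates by an amount of order $\sqrt{\ln n}$, uniformly over all problems with a given state space and Gaussian reward noise. For the textbook example of maximization bias we find the exact constants, and we show that the reversal already occurs with two actions when $\epsilon$ is small.
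\end{abstract}
\end{frontmatter}

\section{Introduction}

Many reinforcement learning (RL) methods improve an action-value estimate by using that same estimate in their targets. In $Q$-learning~\cite{watkins} the target contains a maximum of noisy numbers. If $n$ equally good actions have independent Gaussian errors with standard deviation $\nu$, this maximum is too large by about $\nu\sqrt{2\ln n}$. The effect is called maximization bias~\cite{thrun,sutton}. Double $Q$-learning~\cite{hasselt} splits the samples between two tables, selects an action with one table and evaluates it with the other. For equally good actions and independent tables, its bias is zero.

Na and Lee~\cite{nalee} proposed simultaneous double $Q$-learning (SDQ), which gives every sample to both tables. Their aim was to keep the bias small without paying for the split. Their error bound assumes i.i.d.\ sampling from a fixed distribution. Their evidence on bias, like that in~\cite{hasselt,sutton}, comes from agents that act $\epsilon$-greedily on their own estimates. This leaves a basic question open: \emph{how biased are these algorithms when they collect their own data?}

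The answer differs from the one for fixed sampling, for two reasons. First, a greedy agent keeps playing an overestimated action until the error is gone. Second, a double $Q$-learning agent is greedy for the \emph{sum} of its tables. An action with a very high entry in one table therefore escapes correction only if its entry in the other table is very low. The double estimator selects precisely such an action and reports the low entry. SDQ avoids this failure because the difference of its tables decays to zero.

We make both effects rigorous. The contributions are the following.
\begin{enumerate}
\item[(a)] For every finite discounted problem, we bound the time-averaged bias of $Q$-learning and SDQ independently of the numbers of states and actions. No ergodicity, minimum visitation frequency or action gap is assumed (Theorem~\ref{thm:upper}).
\item[(b)] For every problem with Gaussian reward noise and sufficiently many actions, the bias of double $Q$-learning is negative and of order $\sqrt{\ln n}$ (Theorem~\ref{thm:double}).
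\item[(c)] In the standard example, the bias of $Q$-learning and SDQ tends to an explicit finite limit as $n\to\infty$, while that of double $Q$-learning is $-(1+o(1))\nu\sqrt{\ln n}$. This can make double $Q$-learning prefer the wrong action in almost all episodes (Theorem~\ref{thm:example} and Corollary~\ref{cor:decision}).
\end{enumerate}

\section{Related works}

The usual calculations of maximization bias take the errors of different actions or tables to be independent~\cite{thrun,hasselt,lan}. Analyses of the learning dynamics use a generative model or a fixed behavior policy. In that setting, overestimation worsens the sample complexity of $Q$-learning~\cite{li}. Its stationary bias is of order $\alpha$, the step-size, when optimal actions are unique~\cite{zx24}, and can be of order $\sqrt\alpha$ when they are tied~\cite{zx26}. These are the closest results to ours, and they do not allow the sampling to depend on the iterates. Error bounds for double estimators appear in~\cite{xiong,weng,nalee}. Singh et al.~\cite{singh} allow iterate-dependent sampling with smoothed policies and decreasing step-sizes, and bound norm errors and regret rather than bias.

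Double $Q$-learning is known to underestimate when it selects a suboptimal action~\cite{hasselt,ren}. The underestimation found here has a different cause and occurs even when all actions are optimal.

The qualitative idea that adaptive sampling pushes estimates downwards is not new. It is the hot stove effect of Denrell and March~\cite{denrell}. It has been proved for sample means in bandits~\cite{nie,shin}, and related self-correction has been observed in deep RL~\cite{ostrovski}. To our knowledge, its net effect against the maximum in $Q$-learning, and its effect on the double estimator, had not been determined. At step-size one, the chain in Theorem~\ref{thm:example}(a) is the priority queue of Barab\'asi~\cite{barabasi}, and the threshold that appears in our proof is familiar from extremal dynamics~\cite{deboer}. We also borrow tail means from~\cite{ru} and a variance argument for contracting chains from~\cite{ollivier}.

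\section{Preliminaries}

\subsection{Markov decision problem}
Consider a Markov decision process (MDP) with finite state space $\cS$, action space $\cA$ of size $n\ge2$, transition kernel $P$ and discount factor $\gamma\in[0,1)$. At time $k$ the agent plays the pair $x_k=(s_k,a_k)$. It observes a reward $r_{k+1}$ and a state $s_{k+1}$, whose joint law given the past depends only on $x_k$. The optimal values are $Q^*$ and $V^*(s)=\max_aQ^*(s,a)$, and $\Delta=\max_{s,a}\{V^*(s)-Q^*(s,a)\}$. Ties in an argmax are broken by a fixed rule.

\subsection{Double Q-learning and SDQ}
Two tables $Q^A_k,Q^B_k$ give two estimates of $V^*$:
\[
V^A_k(s)=Q^A_k\bigl(s,\argmax_aQ^B_k(s,a)\bigr),\qquad
V^B_k(s)=Q^B_k\bigl(s,\argmax_aQ^A_k(s,a)\bigr).
\]
For $i\in\{A,B\}$, only the played entry changes:
\begin{equation}\label{eq:update}
Q^i_{k+1}(x_k)=Q^i_k(x_k)+\alpha\zeta^i_k\bigl\{r_{k+1}+\gamma V_k^{\tau(i)}(s_{k+1})-Q^i_k(x_k)\bigr\}.
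\end{equation}
In \emph{double $Q$-learning}, $\tau$ exchanges $A$ and $B$, and an independent fair coin sets $(\zeta^A_k,\zeta^B_k)$ to $(1,0)$ or $(0,1)$. In \emph{SDQ}, $\tau$ is the identity and $\zeta^A_k=\zeta^B_k=1$. \emph{$Q$-learning} is SDQ with $Q^A_0=Q^B_0$, in which case $V^i_k(s)=\max_aQ^i_k(s,a)$. The initial tables are otherwise arbitrary. Bounded random initialization is covered by conditioning.

\subsection{Assumption and Definition}
Let $g_k(s)=\argmax_a(Q^A_k+Q^B_k)(s,a)$. We use the behavior policy of~\cite{hasselt,sutton}.

\begin{assumption}[On-policy sampling]\label{asm:policy}
Given the past, $a_k=g_k(s_k)$ with probability $1-\epsilon$, and $a_k$ is uniform on $\cA$ otherwise. Here $\epsilon\in(0,1)$.
\end{assumption}
\begin{assumption}[Constant step-size]
All updates use the same $\alpha\in(0,1)$.
\end{assumption}
\begin{assumption}[Sub-Gaussian noise]\label{asm:noise}
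The variable $\xi_k=r_{k+1}+\gamma V^*(s_{k+1})-Q^*(x_k)$ satisfies $\E[e^{\lambda\xi_k}\mid x_k]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{assumption}

For rewards in $[-1,1]$ one can take $\sigma=1/(1-\gamma)$. We call an MDP \emph{Gaussian with noise level $\sigma_0>0$} if each reward is a mean $R(x_k)\in[-1,1]$ plus independent $\mathcal N(0,\sigma_0^2)$ noise. Then one can take $\sigma^2=\sigma_0^2+\gamma^2/(1-\gamma)^2$.

Write $\E_T$ and $\PP_T$ for expectation and probability when the time $k$ is also random, uniform on $\{0,\dots,T-1\}$ and independent of everything else.

\begin{definition}
1) The \emph{bias} is the mean error at the visited states:
\[
U^i_k=V^i_k(s_k)-V^*(s_k),\qquad b_T=\tfrac12\E_T[U^A_k+U^B_k].
\]
Its upper and lower limits as $T\to\infty$ are $\overline b$ and $\underline b$.

2) Put $\rho=1-\alpha$, $\nu=\sigma\sqrt{\alpha/(2-\alpha)}$ and $p=1-\epsilon+\epsilon/n$. Put $\kappa=1$ if $P(s\mid s,a)=0$ for all $(s,a)$, and $\kappa=2$ otherwise.

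3) With $\varphi$ and $\Phi$ the standard normal density and distribution function, put, for $q\in(0,1)$,
\[
\psi(q)=\min\Bigl\{\sqrt{2\ln\tfrac1q},\ \tfrac{1-q}{q}\sqrt{2\ln\tfrac1{1-q}}\Bigr\},\qquad
\psi_{\rm G}(q)=\frac{\varphi(\Phi^{-1}(q))}{q}.
\]
\end{definition}

\section{Bias under on-policy sampling}

\subsection{Bias bounds for general problems}

\begin{theorem}\label{thm:upper}
Let $\mathsf B=\nu\sum_{j\ge0}\gamma^j\psi\bigl(p(p/\kappa)^j\bigr)$. There is $\theta>0$ such that $Q$-learning and SDQ satisfy
\[
-\mathsf B-\frac{\Delta}{1-\gamma}-O(T^{-\theta})\ \le\ b_T\ \le\ \mathsf B+O(T^{-\theta}).
\]
The upper bound also holds for double $Q$-learning.
\end{theorem}

The sizes of $\cS$ and $\cA$ and the initial tables affect the transient $O(T^{-\theta})$. The term $\mathsf B$ is bounded independently of them.

\begin{corollary}\label{cor:upper}
We always have the first bound below. If $\kappa=1$ and $\epsilon\le1/2$, we also have the second:
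\[
\mathsf B\le\frac{\nu\sqrt{2\ln(\kappa/(1-\epsilon))}}{(1-\gamma)^{3/2}},\qquad\qquad
\mathsf B\le\frac{2\nu\epsilon\sqrt{2\ln(1/\epsilon)}}{(1-\gamma)^2}.
\]
\end{corollary}

Thus, without self-transitions, the long-run overestimation of $Q$-learning vanishes with $\epsilon$ at any fixed step-size, however many actions there are. Both results are proved in~\ref{app:upper}. For double $Q$-learning, no lower bound free of $n$ is possible.

\begin{theorem}\label{thm:double}
Fix $\cS,\gamma,\alpha,\epsilon,\sigma_0$. There are $c,C>0$ and $n_0$ such that, in every Gaussian MDP with these parameters and $n\ge n_0$ actions, and from any initial tables, double $Q$-learning satisfies
\[
-C\sqrt{\ln n}\ \le\ \underline b\ \le\ \overline b\ \le\ -c\sqrt{\ln n}.
\]
\end{theorem}

In these MDPs every policy has value at least $-1/(1-\gamma)$. For large $n$, the mean estimate of double $Q$-learning therefore lies below the value of every policy. The proof is in~\ref{app:double}.

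\subsection{The maximization-bias example}
The example of~\cite[Ch.~6.7]{sutton}, also used in~\cite{nalee}, has two nodes. At the start node, \emph{right} ends the episode and \emph{left} leads to a noisy node, both with reward zero. Each of the $n$ actions at the noisy node ends the episode with an $\mathcal N(\mu,\sigma^2)$ reward, where $|\mu|\le1$. Observed at its own visits, the noisy node is a Gaussian MDP with one state and discount factor zero.

\begin{theorem}\label{thm:example}
The following hold at the noisy node.
\begin{enumerate}
\item[(a)] For $Q$-learning and SDQ, $b_T$ converges to the same limit $b_{\rm Q}$, and
\[
0\le b_{\rm Q}\le\nu\psi_{\rm G}(p),\qquad
\lim_{n\to\infty}b_{\rm Q}=\nu\,\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}.
\]
\item[(b)] For double $Q$-learning, both $\overline b$ and $\underline b$ equal $-(1+o(1))\,\nu\sqrt{\ln n}$ as $n\to\infty$.
\item[(c)] Fix $n\ge2$ and $\delta\in(0,1/2)$. For double $Q$-learning, $\overline b\le-\epsilon^{1/2+\delta}$ for all sufficiently small $\epsilon$. In contrast, $b_{\rm Q}=O(\epsilon\sqrt{\ln(1/\epsilon)})$.
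\item[(d)] If double $Q$-learning is instead $\epsilon$-greedy for $Q^A$ alone, then for all $n,\alpha,\epsilon$,
\[
\lim_{T\to\infty}b_T=-\frac{1-\epsilon}{2\epsilon}\,b_{\rm Q}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (d) are proved in~\ref{app:single}, and parts (b) and (c) in~\ref{app:double}. The latter also contains the proof of the following consequence for decisions.

\begin{corollary}\label{cor:decision}
In the two-node example let $\gamma>0$ and $\mu>0$, so that left is optimal. Let $F_K$ be the expected fraction of the first $K$ episodes in which the greedy action at the start node is wrong. For $Q$-learning and SDQ, and every $n$,
\[
\limsup_{K\to\infty}F_K\le\frac{4\nu}{\mu\epsilon(1-\epsilon)}\,e^{-\mu^2/(8\nu^2)}.
\]
For double $Q$-learning, $\liminf_KF_K\to1$ as $n\to\infty$, for every step-size.
\end{corollary}

\subsection{Comparative analysis}
Table~\ref{tab} compares the two sampling models. Under a fixed behavior policy with full support, the entries of a table are asymptotically independent $\mathcal N(\mu,\nu^2)$ variables, and the two tables of double $Q$-learning are asymptotically independent. This gives the first column.

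\begin{table}[h]
\centering
\caption{Long-run bias at the noisy node, to leading order as $n\to\infty$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Method & Fixed behavior policy & Own $\epsilon$-greedy policy\\
\hline
$Q$-learning and SDQ & $+\nu\sqrt{2\ln n}$ & $+\nu\varphi(\Phi^{-1}(\epsilon))/(1-\epsilon)$\\
Double $Q$-learning & $0$ & $-\nu\sqrt{\ln n}$\\
\hline
\end{tabular}
\end{table}

For the parameters of~\cite{nalee}, namely $n=10$, $\alpha=\epsilon=0.1$, $\sigma=1$ and $\mu=-0.1$, fixed sampling gives $Q$-learning a bias of about $0.35$. Theorem~\ref{thm:example}(a) gives at most $0.041$. The long-run mean estimate of the noisy node is thus at most $-0.059$ and has the correct sign. A positive mean estimate in this experiment can only be transient. By part (d), double $Q$-learning that acts on one table has exactly $4.5$ times the absolute bias of $Q$-learning here.

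\section{Framework for the bias analysis}

We split the error into a noise system and a bootstrap system, and we study each only at the pair being played. The policy decides when an entry is observed, but it has almost no influence on the distribution of the observed noise.

Write $Q^i_k-Q^*=Z^i_k+Y^i_k$, where $Z^i_0=0$ and
\begin{align*}
Z^i_{k+1}(x_k)&=Z^i_k(x_k)+\alpha\zeta^i_k\{\xi_k-Z^i_k(x_k)\},\\
Y^i_{k+1}(x_k)&=Y^i_k(x_k)+\alpha\zeta^i_k\{\gamma W^i_k-Y^i_k(x_k)\},
\qquad W^i_k=V^{\tau(i)}_k(s_{k+1})-V^*(s_{k+1}).
\end{align*}
Below, $\beta_T$ denotes a quantity of order $\sqrt{\ln T}/T$ that may change from line to line. Its constant may depend on the MDP, the parameters and the initial tables, but not on the test function $f$. The statements of this section are proved in~\ref{app:upper}.

\subsection{Noise system}
\begin{lemma}\label{lem:noise}
For each pair $x$ there is a law $\pi_x$ on $\mathbb R^2$ whose marginals are the law of $\sum_{j\ge0}\alpha\rho^j\xi^{(j)}$, where the $\xi^{(j)}$ are independent copies of the noise at $x$, with the following property. If $\bar\pi_T=\sum_x\PP_T(x_k=x)\pi_x$ and $f$ is $1$-Lipschitz for the $\ell^1$ norm, then
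\[
\bigl|\E_Tf\bigl(Z^A_k(x_k),Z^B_k(x_k)\bigr)-\bar\pi_Tf\bigr|\le\beta_T.
\]
The marginals of $\bar\pi_T$ are centered and $\nu$-sub-Gaussian. For double $Q$-learning, $\pi_x$ is a product law.
\end{lemma}

\subsection{Bootstrap system}
\begin{lemma}\label{lem:boot}
If $f:\mathbb R\to[0,\infty)$ is convex and $1$-Lipschitz, then
\[
\E_Tf(Y^i_k(x_k))\le\E_Tf(\gamma W^i_k)+\beta_T,\qquad
\E_Tf(W^i_k)\le\kappa\,\E_Tf(U^{\tau(i)}_k)+\beta_T.
\]
\end{lemma}

\subsection{Error system}
\begin{lemma}\label{lem:sync}
For SDQ, $e_k=\max_a|Q^A_k(s_k,a)-Q^B_k(s_k,a)|$ satisfies $\sum_k\E e_k<\infty$.
\end{lemma}

\subsection{Tail comparison}
Let $\chi(y)$ be one of $y$, $-y$ and $y_+=\max\{y,0\}$. Put $\psi_\chi=\psi$ in the first two cases and $\psi_\chi(q)=\sqrt{2\ln(2/q)}$ in the third.

\begin{proposition}\label{prop:tail}
For $i\in\{A,B\}$, let $h^i_k$ be an action determined by the past and played at time $k$ with conditional probability at least $p'\in(0,1)$. Suppose that
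\[
\chi(U^i_k)\le\chi\bigl((Q^i_k-Q^*)(s_k,h^i_k)\bigr)+\Delta'+e'_k,
\]
where $\Delta'\ge0$ is a constant, $e'_k\ge0$ and $\sum_k\E e'_k<\infty$. Then, for some $\theta>0$,
\[
\E_T\chi(U^i_k)\le\frac{\Delta'}{1-\gamma}+\nu\sum_{j\ge0}\gamma^j\psi_\chi\bigl(p'(p'/\kappa)^j\bigr)+O(T^{-\theta}).
\]
\end{proposition}

\section{Analysis process}
\subsection{Overall plans}
\textbf{Step 1}: Greedy plays make up a fraction $p$ of all plays. Their errors are therefore no larger on average than the top fraction $p$ of all observed errors. Iterating this through the bootstrap system gives Proposition~\ref{prop:tail} and Theorem~\ref{thm:upper}.
\textbf{Step 2}: In the example, the sorted table of $Q$-learning is a contracting Markov chain. Its empirical distribution concentrates, which forces equality in Step~1 as $n\to\infty$.
\textbf{Step 3}: For double $Q$-learning, we count the actions that noise moves along a path on which $Q^B$ first falls and $Q^A$ then rises. The sum stays low along the path, so the greedy rule leaves these actions alone. A drift argument shows that some action is at the end of the path at almost all times.

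\section{Conclusion}
Under $\epsilon$-greedy sampling with a constant step-size, the algorithm whose long-run bias grows with the number of actions is double $Q$-learning. Removing the sample split, as SDQ does, prevents this growth, although in the example SDQ has no long-run advantage over $Q$-learning. Our results concern time averages at visited states in tabular problems. We do not claim that the horizon dependence in Corollary~\ref{cor:upper} or the exponent $1/2$ in Theorem~\ref{thm:example}(c) is sharp, and the constant $c$ in Theorem~\ref{thm:double} is not explicit. Decreasing step-sizes, experience replay and function approximation remain open.

\appendix

\section{Proof of the general bounds}\label{app:upper}

Let $M_T$ be the largest absolute value of any entry of $Z^i_k$ or $Y^i_k$, or of $U^i_k$, for $k\le T$. By induction from~\eqref{eq:update}, the tables are bounded by the larger of their initial norm and $\max_{k\le T}|r_k|/(1-\gamma)$. Hence $M_T=O(1+\max_{k<T}|\xi_k|)$, and Assumption~\ref{asm:noise} gives
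\begin{equation}\label{eq:crude}
(\E M_T^m)^{1/m}=O(\sqrt{\ln T})\qquad\text{for every fixed }m\ge1.
\end{equation}
Put $\omega=\E\zeta^i_k\in\{1/2,1\}$.

\subsection{Proofs of Lemmas \ref{lem:noise}--\ref{lem:sync}}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
When $x$ is played, $Z_k(x)=(Z^A_k(x),Z^B_k(x))$ moves by a Markov kernel $K_x$ that does not depend on the past. Using the same noise and coin from two starting points multiplies their expected $\ell^1$ distance by $1-\alpha\omega$. So $K_x$ has a unique invariant law $\pi_x$ with finite mean. The stated marginal law is invariant under $z\mapsto\rho z+\alpha\xi$. For double $Q$-learning, the product of two copies of it is invariant under either update. Its variance proxy is $\sigma^2\alpha^2/(1-\rho^2)=\nu^2$, and this proxy is preserved by mixtures of centered laws.

The function $H_x=\sum_{j\ge0}(K_x^jf-\pi_xf)$ is $1/(\alpha\omega)$-Lipschitz and satisfies $H_x-K_xH_x=f-\pi_xf$. Telescoping gives
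\[
\sum_{k<T}\E\bigl[f(Z_k(x_k))-\pi_{x_k}f\bigr]=\sum_x\E\bigl[H_x(0)-H_x(Z_T(x))\bigr].
\]
The right side is $O(\sqrt{\ln T})$ by~\eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boot}]
By convexity,
\[
\sum_xf(Y^i_{k+1}(x))-\sum_xf(Y^i_k(x))\le\alpha\zeta^i_k\bigl\{f(\gamma W^i_k)-f(Y^i_k(x_k))\bigr\}.
\]
The coin is independent of the expression in braces. Take expectations, sum over $k<T$, divide by $\alpha\omega T$ and use~\eqref{eq:crude}. This proves the first inequality.

If $s_{k+1}\ne s_k$, step $k$ does not change the entries at $s_{k+1}$, so $W^i_k=U^{\tau(i)}_{k+1}$. Otherwise $W^i_k=U^{\tau(i)}_k$. Thus $f(W^i_k)\le f(U^{\tau(i)}_{k+1})+(\kappa-1)f(U^{\tau(i)}_k)$. Summing gives the second inequality, with a boundary term of at most $2\E M_T/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sync}]
Let $D_k=Q^A_k-Q^B_k$, and let $a^A,a^B$ maximize the two tables at a state $s$. Then
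\[
D_k(s,a^B)\le V^A_k(s)-V^B_k(s)\le D_k(s,a^A).
\]
These inequalities underlie the comparison systems of~\cite{nalee}. We apply them along each sample path, using
\[
D_{k+1}(x_k)=\rho D_k(x_k)+\alpha\gamma(V^A_k-V^B_k)(s_{k+1}).
\]
It follows that $\|D_k\|_\infty$ never increases. Every action has probability at least $\epsilon/n$, so the trajectory enters a closed communicating class of the uniform policy in finite expected time. No action leaves that class. From any history, the expected time to play all its pairs is bounded by a constant. Each such round multiplies the maximum of $|D_k|$ over the class by at most $1-\alpha(1-\gamma)$. Summing the geometric series proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tail}}
For $q\in(0,1]$, the mean of the top fraction $q$ of an integrable variable $X$ is~\cite{ru}
\begin{equation}\label{eq:cvar}
C_q(X)=\inf_{c\in\mathbb R}\Bigl\{c+\frac1q\E(X-c)_+\Bigr\}=\sup\bigl\{\E[wX]:0\le w\le1/q,\ \E w=1\bigr\}.
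\end{equation}
It is monotone, subadditive and positively homogeneous, and $C_1(X)=\E X$. We apply it under $\PP_T$.

Let $X$ be centered and $\nu$-sub-Gaussian. For $\lambda>0$ and $w$ as in~\eqref{eq:cvar}, Jensen's inequality gives $e^{\lambda\E[wX]}\le q^{-1}e^{\lambda^2\nu^2/2}$. Hence $C_q(X)\le\nu\sqrt{2\ln(1/q)}$. Centering gives $qC_q(X)=(1-q)C_{1-q}(-X)$. Also $\E e^{\lambda X_+}\le2e^{\lambda^2\nu^2/2}$. Together these show $C_q(\chi(X))\le\nu\psi_\chi(q)$.

Since $h^i_k$ is played with conditional probability at least $p'$, every $f\ge0$ satisfies
\begin{equation}\label{eq:dom}
p'\,\E_Tf\bigl((Q^i_k-Q^*)(s_k,h^i_k)\bigr)\le\E_Tf\bigl(Z^i_k(x_k)+Y^i_k(x_k)\bigr).
\end{equation}
Use $f(y)=(\chi(y)-c)_+$ in~\eqref{eq:dom} and in Lemmas~\ref{lem:noise} and~\ref{lem:boot}, and take the infimum over $c$. As $\chi$ is subadditive and positively homogeneous,
\begin{align}
C_q\bigl(\chi((Q^i_k-Q^*)(s_k,h^i_k))\bigr)
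&\le C_{p'q}\bigl(\chi(Z^i_k(x_k))\bigr)+C_{p'q}\bigl(\chi(Y^i_k(x_k))\bigr)\notag\\
&\le\nu\psi_\chi(p'q)+\gamma\,C_{p'q/\kappa}\bigl(\chi(U^{\tau(i)}_k)\bigr)+\beta_T/q.\label{eq:onestep}
\end{align}
With $G(q)=\max_iC_q(\chi(U^i_k))$ and $\varrho=p'/\kappa<1$, the hypothesis now yields
\[
G(q)\le\Delta'+\nu\psi_\chi(p'q)+\gamma G(\varrho q)+\beta_T/q.
\]
Iterate this $J$ times from $q=1$. The result is at most the claimed main term plus $J\beta_T\varrho^{-J}+\gamma^JG(\varrho^J)$. By~\eqref{eq:cvar} and H\"older's inequality, $G(q)\le q^{-1/m}(\E M_T^m)^{1/m}$. Choose $m$ with $\gamma\varrho^{-1/m}<1$, and put $J=\lfloor\ln T/(2\ln(1/\varrho))\rfloor$. By~\eqref{eq:crude}, both remainders are $O(T^{-\theta})$ for some $\theta>0$.\qed

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}
Because $g_k(s)$ maximizes the sum of the tables,
\begin{equation}\label{eq:cross}
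V^B_k(s)\le(Q^A_k+Q^B_k)(s,g_k(s))-\max_aQ^A_k(s,a)\le Q^B_k(s,g_k(s)),
\end{equation}
and likewise with $A$ and $B$ exchanged. Hence $U^i_k\le(Q^i_k-Q^*)(s_k,g_k(s_k))$ for all three algorithms. Proposition~\ref{prop:tail} with $\chi(y)=y$, $p'=p$ and $\Delta'=e'_k=0$ gives the upper bound.

For SDQ we also have $V^i_k(s_k)\ge Q^i_k(s_k,g_k(s_k))-2e_k$. By Lemma~\ref{lem:sync}, the proposition applies with $\chi(y)=-y$, $\Delta'=\Delta$ and $e'_k=2e_k$. This gives the lower bound.

For the corollary, note that $\psi$ is decreasing and $p(p/\kappa)^j\ge q_j:=((1-\epsilon)/\kappa)^{j+1}$. Jensen's inequality gives $\sum_j\gamma^j\sqrt{j+1}\le(1-\gamma)^{-3/2}$, which proves the first bound.

For the second, we claim $\psi(q_j)\le2(j+1)\epsilon\sqrt{2\ln(1/\epsilon)}$. If $(j+1)\epsilon\le1/2$, use the second term of $\psi$ with $\epsilon\le1-q_j\le(j+1)\epsilon$. Otherwise use the first term with
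\[
\ln(1/q_j)\le2(j+1)\epsilon\ln2\le(2(j+1)\epsilon)^2\ln(1/\epsilon).
\]
Finally, $\sum_j(j+1)\gamma^j=(1-\gamma)^{-2}$.\qed

\section{Proof of Theorem \ref{thm:example}(a) and (d)}\label{app:single}

Subtract $\mu$ from all rewards and entries. Let $\pi=\mathcal N(0,\nu^2)$.

\subsection{The sorted chain}
For SDQ at the noisy node, $(Q^A_k+Q^B_k)/2$ follows $\epsilon$-greedy $Q$-learning exactly, and $V^i_k$ is within $3e_k$ of its largest entry. By Lemma~\ref{lem:sync}, it suffices to treat $Q$-learning.

Sort its table as $y_1\ge\dots\ge y_n$. One step draws a rank $J$, equal to $1$ with probability $1-\epsilon$ and uniform otherwise. It replaces $y_J$ by $\rho y_J+\alpha r$ and sorts again. Here $(J,r)$ is independent of $y$. Drive two copies of this chain by the same $(J,r)$. Sorting does not increase $\ell^1$ distance, and each rank has probability at least $\epsilon/n$. The expected $\ell^1$ distance therefore contracts by the factor $1-\alpha\epsilon/n$.

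It follows that the chain converges in Wasserstein-$1$ distance to a stationary law. So $b_T\to b_{\rm Q}=\E y_1$, where from now on $y$ is stationary.

Stationarity of $\sum_jf(y_j)$, for bounded $f$, shows that $y_J$ and $\rho y_J+\alpha r$ have the same law. That law must be $\pi$. Writing $\pi^{\rm top}_n$ for the law of $y_1$ and $\pi^{\rm all}_n$ for that of a uniformly chosen coordinate, we obtain
\begin{equation}\label{eq:split}
\pi=(1-\epsilon)\pi^{\rm top}_n+\epsilon\,\pi^{\rm all}_n .
\end{equation}
In particular $p\,\pi^{\rm top}_n\le\pi$, so~\eqref{eq:cvar} gives $b_{\rm Q}\le\nu\psi_{\rm G}(p)$. Let $\bar y=n^{-1}\sum_jy_j$. Taking means in~\eqref{eq:split} gives
\begin{equation}\label{eq:mean}
(1-\epsilon)b_{\rm Q}+\epsilon\,\E\bar y=0.
\end{equation}
Hence $b_{\rm Q}=\epsilon\,\E(y_1-\bar y)\ge0$.

\subsection{The limit of many actions}
Let $f$ be bounded and $1$-Lipschitz, let $F(y)=n^{-1}\sum_jf(y_j)$, and let $\mathcal K$ be the kernel of the sorted chain. By the contraction, $\mathcal K^jF$ has Lipschitz constant at most $n^{-1}(1-\alpha\epsilon/n)^j$ and converges boundedly to $\E F$. One step moves $y$ by at most $\alpha|r-y_J|$ in $\ell^1$, and $\E(r-y_J)^2=\sigma^2+\nu^2\le2\sigma^2$. If $y'$ denotes the next state, then
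\[
\operatorname{Var}F=\sum_{j\ge0}\E\operatorname{Var}\bigl(\mathcal K^jF(y')\mid y\bigr)
\le\sum_{j\ge0}\frac{(1-\alpha\epsilon/n)^{2j}}{n^2}\,2\alpha^2\sigma^2\le\frac{2\alpha\sigma^2}{\epsilon n}.
\]

By~\eqref{eq:split}, both sequences of laws are tight and uniformly integrable. Take a subsequence along which they converge to $\pi^{\rm top}$ and $\pi^{\rm all}$. Suppose $\pi^{\rm all}((c,\infty))>0$, and put $f(t)=\min\{(t-c)_+,1\}$. Then $\E F$ has a positive limit and $\operatorname{Var}F\to0$. Thus $\PP(y_1\le c)=\PP(F=0)\to0$.

So the support of $\pi^{\rm top}$ lies above that of $\pi^{\rm all}$. Identity~\eqref{eq:split} passes to the limit, and forces $\pi^{\rm top}$ to be $\pi$ conditioned to exceed its $\epsilon$-quantile. Its mean is $\nu\varphi(\Phi^{-1}(\epsilon))/(1-\epsilon)$. This proves (a).

\subsection{Acting on one table}
In (d), the sorted table $Q^A$ is the chain above, held still at each step with probability $1/2$. It has the same limit law. Condition on all actions, all coins and all rewards given to $Q^A$. The rewards given to $Q^B$ have influenced none of these, so they remain i.i.d.

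Every entry of $Q^B$ is updated infinitely often. Its conditional law thus tends to $\pi^{\otimes n}$, and its conditional means tend boundedly to zero. Therefore $\E V^B_k\to0$. The maximizer of $Q^B_k$ becomes conditionally uniform, so uniform integrability of $Q^A_k$ gives $\E V^A_k\to\E\bar y$. Now~\eqref{eq:mean} gives (d).\qed

\section{Analysis of double Q-learning}\label{app:double}

Throughout, the MDP is Gaussian and $\ell=\sigma_0\sqrt{\alpha L/(2-\alpha)}$. We let $L\to\infty$, either with $L=\ln n$ and $\epsilon$ fixed, or with $L=\ln(1/\epsilon)$ and $n$ fixed. For each problem in such a sequence, $T$ is chosen afterwards. It is any horizon large enough that $T\ge n$ and that $n\beta_T/\epsilon$ and the remainders in Proposition~\ref{prop:tail} tend to zero along the sequence. Note that $\|Q^*\|_\infty\le1/(1-\gamma)=o(\ell)$.

\subsection{Two Gaussian estimates}
For an integer $m\ge1$, put
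\[
t_j=\rho^{m-j}\frac{1-\rho^{2j}}{1-\rho^{2m}}\quad(0\le j\le m),\qquad
c_j=\frac{(t_j-\rho t_{j-1})^2}{2(1-\rho^2)}\quad(1\le j\le m).
\]
Then $0=t_0<t_1<\dots<t_m=1$ and $t_j-\rho t_{j-1}=\rho^{m-j}(1-\rho^2)/(1-\rho^{2m})$. Hence
\begin{equation}\label{eq:cost}
\sum_{j=1}^mc_j=\frac1{2(1-\rho^{2m})}.
\end{equation}

\begin{lemma}\label{lem:steer}
Fix $\eta>0$. For large $L$, the following holds for every real $w$. Suppose an entry within $\eta\ell$ of $wt_{j-1}\ell$ is updated with the target $y+N$, where $|y|\le\eta\ell/2$ and $N\sim\mathcal N(0,\sigma_0^2)$. Then it lands within $\eta\ell$ of $wt_j\ell$ with probability at least $\frac12e^{-w^2c_jL}$.
\end{lemma}
\begin{proof}
Let $d=w\ell(t_j-\rho t_{j-1})/\alpha$. If $|N-d|\le\eta\ell/2$, the new deviation is at most $\rho\eta\ell+\alpha\eta\ell=\eta\ell$. By symmetry of the Gaussian density, this event has probability at least $e^{-d^2/(2\sigma_0^2)}\,\PP(|N|\le\eta\ell/2)$. Finally, $d^2/(2\sigma_0^2)=w^2c_jL$.
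\end{proof}

\begin{lemma}\label{lem:disc}
If $\gamma=0$, then for every $v>1$,
\[
\E_T\Bigl(\max_a\bigl\|(Q^A_k,Q^B_k)(s_k,a)\bigr\|_2-\sqrt2\,v\ell\Bigr)_+\to0.
\]
\end{lemma}
\begin{proof}
Here $\sigma=\sigma_0$, $\ell=\nu\sqrt L$ and $\pi_x=\mathcal N(0,\nu^2I_2)$. For $1<v'<v$ and $f(z)=(\|z\|_2-\sqrt2v'\ell)_+$,
\[
\pi_xf=\int_{\sqrt2v'\ell}^\infty e^{-t^2/(2\nu^2)}\,dt\le2\nu e^{-v'^2L}.
\]
Lemma~\ref{lem:boot} gives $\E_T|Y^i_k(x_k)|\le\beta_T$. By Lemma~\ref{lem:noise}, the expectation in the statement, with $a=a_k$ in place of the maximum, is at most $2\nu e^{-v'^2L}+\beta_T$ for large $L$. Each action has probability at least $\epsilon/n$, so passing to the maximum costs a factor of at most $n/\epsilon=O(e^L)$.
\end{proof}

\subsection{Actions that escape correction}
\begin{lemma}\label{lem:hidden}
Fix $\cS,\gamma,\alpha,\epsilon,\sigma_0$ and let $L=\ln n\to\infty$. Suppose that $\gamma\E_T|W^i_k|=o(\ell)$ for both $i$. Then, for every $u\in(0,1)$ and both $i$,
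\[
\PP_T\bigl(\max_aQ^i_k(s_k,a)\ge u\ell\bigr)\to1,\qquad\PP_T\bigl(V^i_k(s_k)\le-u\ell\bigr)\to1.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a path with low sums.}
Choose $u<w<v<1$, and then $m$ such that
\[
\Lambda:=\frac{v^2+w^2}{2(1-\rho^{2m})}<1.
\]
Put $z_0=(0,0)$. For $1\le j\le m$, put
\[
z_j=(0,-vt_j),\quad\lambda_j=v^2c_j,\qquad\qquad z_{m+j}=(wt_j,-v),\quad\lambda_{m+j}=w^2c_j.
\]
By~\eqref{eq:cost}, $\sum_{j=1}^{2m}\lambda_j=\Lambda$. The points are distinct, and all except $z_0$ have a negative coordinate sum. Let $\mathcal R_j=\ell(z_j+[-\eta,\eta]^2)$. Take $0<\eta<w-u$ so small that these boxes are disjoint and that, for $j\ge1$, all sums in $\mathcal R_j$ are below all sums in $\mathcal R_0$.

\emph{Step 2: most times are regular.}
Every pair has a successor of probability at least $1/|\cS|$. So each state $s$ has a successor $s^+$ and a set $\cA_s$ of at least $n/|\cS|$ actions with $P(s^+\mid s,a)\ge1/|\cS|$. Let $N_j(s)$ count the $a\in\cA_s$ with $(Q^A_k,Q^B_k)(s,a)\in\mathcal R_j$, and write $N_j=N_j(s_k)$. Call time $k$ \emph{regular} if
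\[
N_0\ge\frac n{2|\cS|}\qquad\text{and}\qquad1+\gamma|V^i_k(s_k^+)|\le\frac{\eta\ell}2\quad\text{for both }i.
\]
Lemmas~\ref{lem:noise} and~\ref{lem:boot} and the hypothesis give $\E_T|Q^i_k(x_k)|=o(\ell)$. By Assumption~\ref{asm:policy},
\begin{equation}\label{eq:bulk}
\E_T|Q^i_k(s_k,g_k(s_k))|=o(\ell),\qquad\E_T\frac1n\sum_a|Q^i_k(s_k,a)|=o(\ell).
\end{equation}
Also, $s_{k+1}=s_k^+$ with conditional probability at least $\epsilon/|\cS|^2$, so $\gamma\E_T|V^i_k(s_k^+)|=o(\ell)$. Markov's inequality now gives $\PP_T(k\text{ is regular})\to1$.

\emph{Step 3: each box fills the next.}
Let $\vartheta=(1-\Lambda)/(4m)$. Define the levels
\[
K_0=\frac n{2|\cS|},\qquad K_j=\bigl\lceil n^{1-\lambda_1-\dots-\lambda_j-j\vartheta}\bigr\rceil\quad(1\le j\le2m).
\]
All exponents are positive, and $K_jn^{\lambda_j}/K_{j-1}=O(n^{-\vartheta})$. Fix $j\ge1$, and let $\mathcal E_j$ be the event that $k$ is regular, $N_{j-1}\ge K_{j-1}$ and $N_j<K_j$. Consider the potential
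\[
\Psi_k=\sum_s\frac{N_0(s)}n\min\{N_j(s),K_j\}\in[0,|\cS|K_j].
\]
Only one pair moves in a step. If $I\in\{-1,0,1\}$ is the change in $\min\{N_j(s_k),K_j\}$, then
\[
\Psi_{k+1}-\Psi_k\ge\frac{N_0}n\,I-\frac{K_j}n.
\]
If $N_0=0$, the first term vanishes. If $N_0\ge1$, no action in $\mathcal R_j$ is greedy. The event $I=-1$ then requires $N_j\le K_j$ and an exploratory play of one of these $N_j$ actions. Its conditional probability is at most $K_j/n$.

On $\mathcal E_j$, we have $I=1$ if four things happen: an action counted by $N_{j-1}$ is played, the successor is $s_k^+$, the coin selects the coordinate in which $z_{j-1}$ and $z_j$ differ, and the reward noise moves the pair into $\mathcal R_j$. By Lemma~\ref{lem:steer}, this has conditional probability at least
\[
\frac{\epsilon K_{j-1}}n\cdot\frac1{|\cS|}\cdot\frac12\cdot\frac{n^{-\lambda_j}}2.
\]
Averaging over $k<T$ and using $N_0/n\ge1/(2|\cS|)$ on $\mathcal E_j$, we obtain
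\[
\frac{|\cS|K_j}T\ \ge\ \E_T[\Psi_{k+1}-\Psi_k]\ \ge\ \frac{\epsilon K_{j-1}n^{-\lambda_j}}{8|\cS|^2n}\,\PP_T(\mathcal E_j)-\frac{2K_j}n.
\]
Since $T\ge n$, it follows that $\PP_T(\mathcal E_j)=O(n^{-\vartheta})$.

\emph{Step 4: conclusion.}
At a regular time with $N_{2m}<K_{2m}$, one of the events $\mathcal E_j$ occurs. Hence $\mathcal R_{2m}$ is occupied with probability tending to one, and then $\max_aQ^A_k(s_k,a)\ge(w-\eta)\ell$. As $w-\eta>u$, the first inequality in~\eqref{eq:cross} and~\eqref{eq:bulk} give $\PP_T(V^B_k(s_k)\le-u\ell)\to1$. The same argument applies with $A$ and $B$ exchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:double}}
Each $V^i_k(s_k)$ is an entry of $Q^i_k$ at an action played with probability at least $\epsilon/n$. Apply Proposition~\ref{prop:tail} with $\chi(y)=-y$, $p'=\epsilon/n$ and $\Delta'=\Delta\le2/(1-\gamma)$. This gives $\underline b\ge-C\sqrt{\ln n}$.

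Suppose the upper bound fails for all $c$ and $n_0$. Then there is a sequence of problems with $n\to\infty$, and arbitrarily large horizons $T$ for each, along which $b_T\ge-o(\ell)$. By~\eqref{eq:cross}, Proposition~\ref{prop:tail} applies with $\chi(y)=y_+$ and $p'=1-\epsilon$. It gives $\E_T(U^i_k)_+=O(1)$ uniformly in $n$. Therefore
\[
\sum_i\E_T|U^i_k|=2\sum_i\E_T(U^i_k)_+-2b_T=o(\ell).
\]
By Lemma~\ref{lem:boot}, $\E_T|W^i_k|=o(\ell)$. Lemma~\ref{lem:hidden} then gives $\PP_T(U^i_k\le-\ell/2)\to1$, which contradicts the last display.\qed

\subsection{Proof of Theorem \ref{thm:example}(b)}
With $\gamma=0$ the hypothesis of Lemma~\ref{lem:hidden} is automatic. Let $0<u<1<v$. At the maximizer of $Q^A_k$, with probability tending to one, the first coordinate is at least $u\ell$, the second is at most $-u\ell$, and the Euclidean norm is at most $\sqrt2v\ell$. The last statement uses Lemma~\ref{lem:disc}. Thus
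\[
\PP_T\bigl(-\sqrt{2v^2-u^2}\le V^B_k/\ell\le-u\bigr)\to1.
\]
Lemma~\ref{lem:disc} also makes $V^B_k/\ell$ uniformly integrable. Let $u,v\to1$, and argue likewise for $V^A_k$. Since $T$ was any sufficiently large horizon,
\begin{equation}\label{eq:L1}
\lim_{n\to\infty}\limsup_{T\to\infty}\E_T\bigl|V^i_k/\ell+1\bigr|=0.
\end{equation}
This implies (b).\qed

\subsection{Proof of Theorem \ref{thm:example}(c)}
Now $L=\ln(1/\epsilon)$ and $n$ is fixed. We drop the single state from the notation. By~\eqref{eq:cross}, both terms of $\Gamma_k=\sum_i(Q^i_k(g_k)-V^i_k)$ are nonnegative. By~\eqref{eq:onestep} with $q=1$ and $\gamma=0$,
\begin{equation}\label{eq:gamma}
b_T\le\nu\psi(1-\epsilon)+\beta_T-\tfrac12\E_T\Gamma_k.
\end{equation}
Choose $\eta$ small and $m$ large so that
\[
\lambda:=\frac{49\eta^2}{2(1-\rho^2)}+\frac{(1+3\eta)^2}{2(1-\rho^{2m})}<\frac12+\delta.
\]
Call time $k$ \emph{good} if both entries of $g=g_k$ lie in $[-\eta\ell,\eta\ell]$ and every action has Euclidean norm at most $\sqrt2(1+\eta)\ell$. By~\eqref{eq:dom} and Lemmas~\ref{lem:noise} and~\ref{lem:boot}, $\E_T|Q^i_k(g_k)|=O(1)$. Together with Lemma~\ref{lem:disc}, this gives $\PP_T(k\text{ is good})\to1$.

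At a good time, let $(y_A,y_B)$ be the entries of an action with the largest sum among those other than $g$. By symmetry of the argument, assume $y_A\ge y_B$, and put $y=\min\{y_A,0\}$. The norm bound gives $y\ge-(1+\eta)\ell$. Every action other than $g$ has sum at most $y_A+y_B\le y+2\eta\ell$.

Consider $m+1$ consecutive plays of $g$. The first updates $Q^B(g)$ to within $\eta\ell$ of $7\eta\ell$. The next $m$ move $Q^A(g)$ to within $\eta\ell$ of $wt_1\ell,\dots,wt_m\ell$, where $w=y/\ell-2\eta$. After each of these plays the sum at $g$ is at least $y+3\eta\ell$, so $g$ stays greedy with a lead of at least $\eta\ell$. For $\epsilon\le1/2$, each step has the required action and coin with probability at least $1/4$. Apply Lemma~\ref{lem:steer}, with path length one for the first play. The whole sequence has conditional probability at least $8^{-(m+1)}\epsilon^\lambda$.

At the end, $Q^A(g)\le y-\eta\ell<y_A$, so the maximizer of $Q^A$ is not $g$. That action has a larger first entry than $g$ and a sum smaller by at least $\eta\ell$. Hence $V^B\le Q^B(g)-\eta\ell$, and $\Gamma_{k+m+1}\ge\eta\ell$. For small $\epsilon$ we conclude that
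\[
\liminf_{T\to\infty}\E_T\Gamma_k\ge\tfrac12\eta\ell\,8^{-(m+1)}\epsilon^\lambda.
\]
Since $\psi(1-\epsilon)=O(\epsilon\sqrt{\ln(1/\epsilon)})$, the claim follows from~\eqref{eq:gamma}. The bound on $b_{\rm Q}$ follows from Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Corollary \ref{cor:decision}}
Let $X$ be the average of the two entries for left. Indexed by the visits to the noisy node, these entries and the tables at that node evolve independently of when the visits occur. Write $X_j$ for the value of $X$ after $j$ visits. Left has conditional probability at least $\epsilon/2$ in every episode, and $K$ episodes contain at most $K$ visits. So, for any Borel set $\mathcal D$,
\begin{equation}\label{eq:clock}
\frac1K\,\E\,\#\{\text{episodes among the first $K$ that start with }X\in\mathcal D\}\le\frac2{\epsilon K}\sum_{j<K}\PP(X_j\in\mathcal D).
\end{equation}
The entries for right tend to zero almost surely. For convex, nonnegative, Lipschitz $f$, the telescoping argument of Lemma~\ref{lem:boot} gives, in the clock of the visits,
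\[
\limsup_{T\to\infty}\E_Tf(X_k)\le\limsup_{T\to\infty}\tfrac12\sum_i\E_Tf(\gamma V^i_k).
\]

For $Q$-learning and SDQ, take $f(t)=(\gamma\mu/2-t)_+$. By~\eqref{eq:split}, the right side is at most $\gamma\nu e^{-\mu^2/(8\nu^2)}/(1-\epsilon)$. For any $\delta'>0$, a wrong greedy action implies $X\le\delta'$ in all but finitely many episodes. Apply Markov's inequality and~\eqref{eq:clock}, and let $\delta'\to0$.

For double $Q$-learning, take $f(t)=(t+\gamma\ell/2)_+$ with $\ell=\nu\sqrt{\ln n}$. By~\eqref{eq:L1}, the right side is $o(\ell)$. A correct greedy action implies $X\ge-1$ in all but finitely many episodes. By Markov's inequality and~\eqref{eq:clock}, the long-run fraction of such episodes tends to zero as $n\to\infty$.\qed

\end{document}
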